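# SUBEXPONENTIAL APPROXIMATION SCHEMES FOR NONNEGATIVE SPHERICAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization over unit spheres of a form given by an entrywise nonnegative tensor. For every fixed $\epsilon>0$, we show that the nonnegative cubic one-spherical, two-spherical and three-spherical problems in $N$ variables can be solved to relative error $\epsilon$ in $\exp(O(N^{1/4}\log^2N))$ arithmetic operations. For nonnegative forms of any fixed degree $d\ge3$ in $n$ variables, we obtain the bound $\exp(O(n^{1-c_d}\log^2n))$ with an explicit $c_d>0$. The algorithms are deterministic, and the error is measured against the optimal value itself rather than the norm of a matrix unfolding.

## 1. Introduction

Throughout, all tensors are nonzero and have nonnegative entries, all dimensions are at least 2, and $\|\cdot\|$ is the Euclidean norm. For a symmetric $(n\times n\times n)$-dimensional tensor $\mathcal A$, the cubic one-spherical problem is

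$$\max\ \mathcal Ax^3\quad\text{s.t.}\quad\|x\|=1.\tag{1.1}$$

For an $(n\times n\times q)$-dimensional tensor $\mathcal B$, symmetric in its first two indices, the two-spherical problem is

$$\max\ \mathcal Bx^2z\quad\text{s.t.}\quad\|x\|=\|z\|=1.\tag{1.2}$$

For an $(n\times p\times q)$-dimensional tensor $\mathcal C$, the three-spherical problem is

$$\max\ \mathcal Cxyz\quad\text{s.t.}\quad\|x\|=\|y\|=\|z\|=1.\tag{1.3}$$

Changing the sign of a variable turns each of these into a minimization problem. For a symmetric $n$-dimensional tensor $\mathcal T$ of order $d\ge3$, we also consider

$$\lambda:=\max\ \mathcal Tx^d\quad\text{s.t.}\quad\|x\|=1.\tag{1.4}$$

These are the best rank-one approximation problems for nonnegative data. A feasible point is a *$(1-\epsilon)$-approximation solution* if its value is at least $1-\epsilon$ times the optimal value.

Zhang, Qi and Ye [13] asked when the cubic problems have approximation schemes. Their Theorem 4.1 asserts a polynomial time scheme under the constraint $z\ge0$, which would cover all nonnegative tensors. Its proof is not valid. It searches a grid whose points have at most a fixed number $k$ of nonzero coordinates, and for the all-ones tensor such a point attains at most $\sqrt{k/q}$ times the optimum. Moreover, the sign constraint alone cannot help. Appending the negatives of all slices turns any real instance into an equivalent instance with $z\ge0$. Real instances include the $2\to4$ norm, which has no polynomial time constant-factor approximation under the Exponential Time Hypothesis (ETH) [3]. What remains is the question of how much nonnegative *entries* help.

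For general real tensors, the polynomial time bounds of [9, 12, 13] lose a power of the dimension. For nonnegative forms, Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani [6] obtained the ratio $O_d((n/k)^{d/4-1/2})$ in time $n^{O(k)}$. This ratio is constant only when $k=\Omega(n)$. Barak, Kelner and Steurer [4] gave a quasi-polynomial time algorithm whose error is $\epsilon$ times the norm of a matrix unfolding. See [8, 10] for refinements of their analysis, and [10] for its essential optimality under ETH. The unfolding norm can exceed the optimum by a power of $n$ [6], so this is not a relative guarantee. We know of no published algorithm that attains relative error $\epsilon$ for all nonnegative tensors of a given order $d\ge3$ in time $\exp(n^{1-c})$ with $c>0$.

**Contributions.** In Section 2, we reduce (1.2) and (1.3) to (1.1) and describe the algorithm used for all the problems.

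In Section 3, we compute a $(1-\epsilon)$-approximation solution of (1.1) in $n^{O(\epsilon^{-8}n^{1/4}\log n)}$ operations. For (1.2) and (1.3), with $N$ variables and smallest dimension $\ell$, the term $n^{1/4}$ becomes $\min\{N^{1/4},\ell^{1/2}\}$.

In Section 4, we solve (1.4) to the same accuracy in $n^{O_d(\epsilon^{-6}n^{1-c_d}\log n)}$ operations, where $c_d=2/(k(k+1))$ and $k=\lceil d/2\rceil$.

Arithmetic operations, comparisons and square roots are counted at unit cost. Our schemes are subexponential. We do not obtain a polynomial or quasi-polynomial scheme, and we do not claim that the exponents are optimal.

Conditioning a distribution to remove correlations is due to [5, 11], and rounding by square roots of marginals is due to [4]. The iteration is the multiplicative weights method [1]. Lemma 4.1 adapts the exchange argument behind Edmonds' matroid partition theorem [7]. The new ingredient is the treatment of the remaining correlations. We split each monomial in a way that avoids them, and we bound the monomials that cannot be split in terms of $\lambda$ itself.

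## 2. Relationships of these problems and a common algorithm

We first show that it suffices to treat symmetric tensors.

**Lemma 2.1.** *A $(1-\epsilon)$-approximation solution of (1.3) can be obtained from one of an instance of (1.1) of dimension $N=n+p+q$. The same holds for (1.2), with $p=n$.*

*Proof.* Regard $\mathcal Cxyz$ as a cubic form in $(x,y,z)\in\mathbb R^N$. On the unit sphere, $\|x\|\|y\|\|z\|\le3^{-3/2}$, with equality when the three norms agree. Hence the maximum of this form is $3^{-3/2}$ times the optimum of (1.3). Normalizing the three blocks multiplies any positive value by at least $3^{3/2}$.

For (1.2), solve the relaxation (1.3) with $\mathcal C=\mathcal B$, and put $H=\mathcal Bz$. We have
$$4x^\top Hy=(x+y)^\top H(x+y)-(x-y)^\top H(x-y)$$
and $\|x+y\|^2+\|x-y\|^2=4$. So one of $x\pm y$, after normalization, is a unit vector $s$ with $|s^\top Hs|\ge x^\top Hy$. Return the better of $(s,\pm z)$. $\square$

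We now work with (1.4). Banach's theorem [2] states that a symmetric multilinear form on a Euclidean space has the same norm as the associated polynomial. For $d=3$, see also Theorem 2.2 of [13]. Since $\mathcal T$ is nonnegative, it gives

$$|\mathcal Tx^{(1)}\cdots x^{(d)}|\le\lambda\|x^{(1)}\|\cdots\|x^{(d)}\|.\tag{2.1}$$

If $t$ is the largest entry of $\mathcal T$, then $t\le\lambda\le n^{d/2}t$. By trying $O(d\log n)$ values and keeping the best output, we may assume that we know a number $\Lambda\in[\lambda,2\lambda]$.

Fix $0<\epsilon\le1/2$ and a nonnegative maximizer $x^*$. From now on, put
$$\pi_i=(1-\epsilon)(x_i^*)^2+\epsilon/n,\qquad x_i=\sqrt{\pi_i}.$$
Then $\pi$ is a probability vector on $[n]=\{1,\dots,n\}$, and

$$\mathcal Tx^d\ge(1-d\epsilon)\lambda.\tag{2.2}$$

The vectors $\pi$ and $x$ appear only in the analysis. For a tuple $U=(i_1,\dots,i_s)$, write $\pi^U=\pi_{i_1}\cdots\pi_{i_s}$, and likewise for other vectors. For a set $W\subseteq[n]$, write $\pi(W)=\sum_{i\in W}\pi_i$.

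Let $M\ge1/\epsilon$ be an integer, and let $\Omega=[n]^{M+d}$. The algorithm maintains a strictly positive probability distribution $P$ on $\Omega$ that is *exchangeable*, that is, invariant under permutations of the coordinates. Let $Z\in[n]^r$ be a prefix with $r\le M$, and let $U$ be a tuple of length $|U|\le d$. We denote by $P_Z(U)$ the conditional probability that the next $|U|$ coordinates equal $U$, given the prefix $Z$. It does not depend on the order of $U$.

Each prefix of length $r<M$ gives a feasible point $u=u_Z$ by
$$\nu_i=\frac{P_Z(i)+\epsilon/n}{1+\epsilon},\qquad u_i=\sqrt{\nu_i}.$$
With $\kappa=(\epsilon/(2n))^d$, we have $\nu^U\ge\kappa$ whenever $|U|\le d$. We call $U$ *heavy* at $Z$ if
$$P_Z(U)>(1+\epsilon)^{2|U|}\nu^U.$$
Tuples of length 0 or 1 are never heavy. For $1\le|U|<d$, define
$$\Gamma_Z(U)=\{i\in[n]:\ P_{Zi}(U)+\kappa\ge(1+\epsilon/2)(P_Z(U)+\kappa)\},$$
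where $Zi$ is $Z$ followed by $i$.

**Lemma 2.2.** *Suppose that $V$ is heavy at $Z$, and that deleting one entry $i$ from $V$ leaves a tuple $U$ that is not heavy. Then $i\in\Gamma_Z(U)$.*

*Proof.* Let $m=\max\{P_Z(U),\kappa\}$. Since $P_Z(i)\le(1+\epsilon)\nu_i$,
$$P_{Zi}(U)=\frac{P_Z(V)}{P_Z(i)}>(1+\epsilon)^{2|U|+1}\nu^U\ge(1+\epsilon)m.$$
Therefore $P_{Zi}(U)-P_Z(U)\ge\epsilon m\ge\frac\epsilon2(P_Z(U)+\kappa)$. $\square$

For $\omega\in\Omega$, let $Z_r$ be its prefix of length $r$, and put
$$J_U(\omega)=\#\{0\le r<M:\ \omega_{r+1}\in\Gamma_{Z_r}(U)\},\qquad J=\max_{1\le|U|<d}J_U.$$
The next bound is independent of $M$.

**Lemma 2.3.** $\mathbb E_PJ\le J_0:=\lceil100\,d\,\epsilon^{-2}\ln(2n/\epsilon)\rceil$.

*Proof.* Fix $U$. By exchangeability, $m_r=P_{Z_r}(U)+\kappa$ is a martingale under $P$, with values in $[\kappa,2]$. Let $\alpha=\epsilon^2/50$. The function
$$\frac{1+t}{2\sqrt t}=\Big(1+\frac{(t-1)^2}{4t}\Big)^{1/2}$$
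is at least 1 for $t>0$. For $t\ge1+\epsilon/2$, it is at least $(1+\epsilon^2/20)^{1/2}\ge e^\alpha$. Take $t=m_{r+1}/m_r$, whose conditional mean is 1. It follows that
$$\mathbb E_P\Big[\sqrt{m_{r+1}/m_r}\ \exp\big(\alpha\,\mathbf 1[\omega_{r+1}\in\Gamma_{Z_r}(U)]\big)\,\Big|\,Z_r\Big]\le1.$$
Iterating gives $\mathbb E_Pe^{\alpha J_U}\le\sqrt{2/\kappa}$. There are at most $n^d$ tuples $U$. By Jensen's inequality,
$$\alpha\,\mathbb E_PJ\le\ln\big(n^d\sqrt{2/\kappa}\big)\le2d\ln(2n/\epsilon).\qquad\square$$

We will evaluate functions built from $P$ under a second distribution. Let $\mathbb E_\pi$ denote expectation when the coordinates of $\omega$ are independent with law $\pi$. Let $\mathbb E_Z$ and $\Pr_Z$ refer to a prefix of such an $\omega$, with length uniform in $\{0,\dots,M-1\}$. Then $\mathbb E_Z\,\pi(\Gamma_Z(U))=\mathbb E_\pi J_U/M$. Thus, for every fixed $U$ and every $\theta>0$,

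$$\Pr\nolimits_Z\big[\pi(\Gamma_Z(U))>\theta\big]\le\frac{\mathbb E_\pi J}{M\theta}.\tag{2.3}$$

**Definition 2.1.** A *test* for $P$ assigns to every prefix $Z$ of length less than $M$ weights $w_Z(U)\ge0$ on the tuples of length at most $d$ that are not heavy at $Z$, such that $\sum_Uw_Z(U)\le\mathcal Tu_Z^d$.

Writing $\nu_Z$ for the vector $\nu$ at $Z$, we associate with a test the function
$$L(\omega)=\frac1M\sum_{r=0}^{M-1}\sum_U\frac{w_{Z_r}(U)}{\nu_{Z_r}^U}\,\mathbf 1\big[(\omega_{r+1},\dots,\omega_{r+|U|})=U\big].$$
The definitions give $0\le L\le\lambda/\kappa$ and

$$\mathbb E_PL\le(1+\epsilon)^{2d}\max_Z\mathcal Tu_Z^d,\qquad\mathbb E_\pi L=\mathbb E_ZL_Z,\tag{2.4}$$

where $L_Z:=\sum_Uw_Z(U)\,\pi^U/\nu_Z^U$.

**Definition 2.2.** A *rule* computes from $\mathcal T$, $\Lambda$ and $P$ a test and a function $K:\Omega\to[0,M+n/\epsilon]$ with $\mathbb E_PK\le2$. The rule is *valid with constant $C$* if, for every strictly positive exchangeable $P$,
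$$\mathbb E_\pi K\le1/\epsilon\quad\Longrightarrow\quad\mathbb E_\pi L\ge\mathcal Tx^d-C\epsilon\lambda.$$

If all the points $u_Z$ have poor values, a valid rule produces a function whose mean is noticeably larger under $\pi$ than under $P$. We use this function to improve $P$.

*Algorithm* 2.1.

- Initial Step: Let $P^{(1)}$ be uniform on $\Omega$. Put $\Delta=\Lambda(1/\kappa+M+n)$ and $\tau=\lceil\Delta\ln|\Omega|/(\epsilon^2\Lambda)\rceil$.
- Iterative Step: For $t=1,\dots,\tau$, compute all the points $u_Z$ for $P^{(t)}$, and apply the rule to obtain $L$ and $K$. Let $g_t(\omega)$ be the average of $L+\epsilon\Lambda K$ over the rearrangements of $\omega$. Let $P^{(t+1)}$ be proportional to $P^{(t)}(1+\epsilon g_t/\Delta)$.
- Output: Return the best point $u_Z$ found.

**Theorem 2.1.** *If the rule is valid with constant $C$, then Algorithm 2.1 returns a unit vector of value at least $(1-(C+3d+7)\epsilon)\lambda$. If one application of the rule takes $n^{O_d(M)}$ operations, so does the algorithm.*

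*Proof.* Each $P^{(t)}$ is positive and exchangeable, and $0\le g_t\le\Delta$. Averaging over rearrangements changes neither $\mathbb E_{P^{(t)}}$ nor $\mathbb E_\pi$. Let $V$ be the value returned. By (2.4),

$$\mathbb E_{P^{(t)}}g_t\le(1+\epsilon)^{2d}V+4\epsilon\lambda.\tag{2.5}$$

If $\mathbb E_\pi K>1/\epsilon$, then $\mathbb E_\pi g_t\ge\Lambda\ge\lambda$. Otherwise, validity and (2.2) apply. In both cases,

$$\mathbb E_\pi g_t\ge(1-(C+d)\epsilon)\lambda.\tag{2.6}$$

For $0\le s\le1$, we have $e^{(\epsilon-\epsilon^2)s}\le1+\epsilon s\le e^{\epsilon s}$. Hence, for every $\omega$,
$$\exp\Big(\frac{\epsilon-\epsilon^2}{\Delta}\sum_tg_t(\omega)\Big)\le\sum_{\omega'\in\Omega}\prod_t\Big(1+\frac{\epsilon g_t(\omega')}\Delta\Big)\le|\Omega|\exp\Big(\frac\epsilon\Delta\sum_t\mathbb E_{P^{(t)}}g_t\Big).$$
Taking logarithms and then applying $\mathbb E_\pi$, we obtain
$$\frac1\tau\sum_t\mathbb E_{P^{(t)}}g_t\ge\frac{1-\epsilon}\tau\sum_t\mathbb E_\pi g_t-\epsilon\Lambda.$$
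With (2.5) and (2.6), this gives $(1+\epsilon)^{2d}V\ge(1-(C+d+7)\epsilon)\lambda$, and the first assertion follows. The second holds because $M\ge1/\epsilon$ implies that $|\Omega|$ and $\tau$ are $n^{O_d(M)}$. $\square$

It remains to find valid rules with small $M$.

## 3. Approximation scheme for (1.1), (1.2) and (1.3)

In this section, $d=3$. We first rewrite the cubic form so that each monomial has a distinguished index. For a third order tensor $\mathcal R$, let $\mathcal Ru$ be the matrix with entries $(\mathcal Ru)_{ia}=\sum_bR_{iab}u_b$.

**Lemma 3.1.** *For every positive unit vector $u$, one can compute in $O(n^3)$ operations a tensor $\mathcal R$ such that*
$$R_{iab}=R_{iba},\qquad0\le R_{iab}\le3T_{iab},\qquad\mathcal Ry^3=\mathcal Ty^3\ \text{ for all }y,$$
*and $\|\mathcal Ru\|_F\le3\lambda\rho$ with $\rho=n^{1/4}$. If there is a set $I$ of $\ell$ coordinates such that every nonzero entry of $\mathcal T$ has exactly one of its three indices in $I$, one may instead take $\rho=\ell^{1/2}$.*

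*Proof.* Let $A=\mathcal Tu$, and give the pair $(a,b)$ the score $A_{ab}/(u_au_b)$. In a triple $(i,a,b)$, call a position *winning* if the pair formed by the other two positions has the largest of the three scores. Put $\sigma_{iab}=1/k$ if the first position is one of $k$ winning positions, and $\sigma_{iab}=0$ otherwise. Define $R_{iab}=3\sigma_{iab}T_{iab}$. The three displayed properties follow from $\sigma_{iab}=\sigma_{iba}$ and $\sigma_{iab}+\sigma_{abi}+\sigma_{bia}=1$.

If $R_{iab}>0$, comparing the scores of $(i,a)$ and $(a,b)$ gives $A_{ia}u_b\le A_{ab}u_i$. Thus
$$A_{ia}u_b\le\sqrt{A_{ai}u_i}\sqrt{A_{ab}u_b}.$$
Define $s^{(a)}_b=\sqrt{A_{ab}u_b}$, so that $\|s^{(a)}\|^2=(Au)_a$. Using $(\mathcal Ru)_{ia}\le3A_{ia}$ and (2.1), we get
$$\|\mathcal Ru\|_F^2\le3\sum_{i,a,b}R_{iab}u_bA_{ia}\le9\sum_a\sum_{i,b}T_{iab}s_i^{(a)}s_b^{(a)}\le9\lambda\sum_a(Au)_a\le9\lambda^2\sqrt n.$$

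For the last assertion, take $R_{iab}=3T_{iab}$ for $i\in I$, and $R_{iab}=0$ otherwise. Then $\mathcal Ru$ has at most $\ell$ nonzero rows, each of norm at most $3\lambda$. $\square$

We now define the test. Fix a prefix $Z$, and let $\mathcal R=\mathcal R_Z$ be given by Lemma 3.1 for $u=u_Z$. Put $v_i=\sum_{a,b}R_{iab}u_au_b$, so that $\sum_iu_iv_i=\mathcal Tu^3$. If $v_i=0$, the $i$th slice of $\mathcal R$ vanishes, and we omit this value of the first index.

A quadruple $(a,b,a',b')$ has two *pairings*,
$$\{(a,a'),(b,b')\}\qquad\text{and}\qquad\{(a,b'),(b,a')\}.$$
Call it *free* if one of them contains no heavy pair, and *blocked* otherwise. For each free quadruple, choose such a pairing. For each $i$, add the following weights to $w_Z$:

- the weight $u_iv_i/2$ on the tuple $(i)$;
- for each free quadruple, the weight $\dfrac{u_i}{4v_i}R_{iab}R_{ia'b'}u_au_bu_{a'}u_{b'}$ on each of its two chosen pairs.

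The total weight is at most $\sum_iu_iv_i$, so this is a test.

**Lemma 3.2.** *For every prefix $Z$, we have $\mathcal Tx^3\le L_Z+\sqrt{B_Z}$, where*
$$B_Z=\sum_i\ \sum_{(a,b,a',b')\ \mathrm{blocked}}R_{iab}R_{ia'b'}x_ax_bx_{a'}x_{b'}.$$

*Proof.* Write $(\sum_{a,b}R_{iab}x_ax_b)^2=F_i+F_i'$, where $F_i$ collects the free quadruples and $F_i'$ the blocked ones. By the Cauchy–Schwarz inequality,
$$\mathcal Tx^3=\sum_ix_i\sqrt{F_i+F_i'}\le\sum_ix_i\sqrt{F_i}+\sqrt{B_Z}.$$
The arithmetic–geometric mean inequality gives
$$x_i\sqrt{F_i}\le\frac{u_iv_i}2\cdot\frac{\pi_i}{\nu_i}+\frac{u_i}{2v_i}F_i.$$
For a free quadruple with chosen pairs $U$ and $U'$, it also gives
$$x_ax_bx_{a'}x_{b'}\le\frac{u_au_bu_{a'}u_{b'}}2\Big(\frac{\pi^U}{\nu^U}+\frac{\pi^{U'}}{\nu^{U'}}\Big).$$
Substitution yields $\sum_ix_i\sqrt{F_i}\le L_Z$. $\square$

In a blocked quadruple, two indices lie in the same set $\Gamma_Z(a)$, which usually has small mass. This is why $M$ need only be proportional to $\rho$, rather than to $\rho^2$.

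**Lemma 3.3.** *For every $\theta>0$,*
$$\mathbb E_ZB_Z\le12\lambda\theta\,\mathbb E_Z\|\mathcal R_Zx\|_F+36\lambda^2\,\frac{\mathbb E_\pi J}{M\theta}.$$

*Proof.* A blocked quadruple has a heavy pair in each pairing, and these two pairs share a position. If it is the position of $a$, Lemma 2.2 gives $a',b'\in\Gamma_Z(a)$. The four positions play symmetric roles in $B_Z$. Therefore $B_Z\le4\sum_a\beta_a$, where
$$\beta_a=x_a\sum_i(\mathcal Rx)_{ia}\sum_{a',b'\in\Gamma_Z(a)}R_{ia'b'}x_{a'}x_{b'}.$$

Case 1: $\pi(\Gamma_Z(a))\le\theta$. The restriction of $x$ to $\Gamma_Z(a)$ has squared norm at most $\theta$. By $\mathcal R\le3\mathcal T$ and (2.1),
$$\beta_a\le3\lambda\theta\,x_a\|(\mathcal Rx)_{\cdot a}\|.$$
By the Cauchy–Schwarz inequality, these indices contribute at most $3\lambda\theta\|\mathcal Rx\|_F$ in total.

Case 2: $\pi(\Gamma_Z(a))>\theta$. Here we use $\beta_a\le9\gamma_a$, where
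$$\gamma_a=x_a\sum_i(\mathcal Tx)_{ia}(\mathcal Tx^2)_i.$$
The numbers $\gamma_a$ do not depend on $Z$, and $\sum_a\gamma_a=\|\mathcal Tx^2\|^2\le\lambda^2$. By (2.3), the expected contribution of these indices is at most $9\lambda^2\mathbb E_\pi J/(M\theta)$.

Adding the two cases and multiplying by 4 proves the lemma. $\square$

**Theorem 3.1.** *Let $0<\epsilon\le1/2$. For nonnegative tensors, a $(1-\epsilon)$-approximation solution of (1.1) can be computed deterministically in*
$$n^{O(\epsilon^{-8}n^{1/4}\log n)}$$
*operations. For (1.3), and for (1.2) with $p=n$, the same holds with the bound*
$$N^{O(\epsilon^{-8}\min\{N^{1/4},\,\ell^{1/2}\}\log N)},$$
*where $N=n+p+q$ and $\ell=\min\{n,p,q\}$.*

*Proof.* Lemma 3.1 controls $\mathcal Ru$, whereas Lemma 3.3 involves $\mathcal Rx$. We use the function $K$ to pass from one to the other. At each prefix $Z$, define
$$G_{bb'}=\sum_{i,a}R_{iab}R_{iab'},\qquad D_Z(b)=\frac{(Gu)_b}{u_b}.$$
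The matrix $G$ is symmetric and nonnegative. Since $2x_bx_{b'}\le\pi_bu_{b'}/u_b+\pi_{b'}u_b/u_{b'}$,

$$\|\mathcal Rx\|_F^2=x^\top Gx\le\sum_b\pi_bD_Z(b).\tag{3.1}$$

On the other hand, $\sum_b\nu_bD_Z(b)=\|\mathcal Ru\|_F^2\le9\lambda^2\rho^2$. Put
$$K(\omega)=\frac{J(\omega)}{J_0}+\frac1{18\Lambda^2\rho^2M}\sum_{r=0}^{M-1}D_{Z_r}(\omega_{r+1}).$$
Lemma 2.3 and $P_Z(b)\le2\nu_b$ give $\mathbb E_PK\le2$. Also, $\nu_b\ge\epsilon/(2n)$ gives $K\le M+n/\epsilon$. We have therefore defined a rule.

Suppose that $\mathbb E_\pi K\le1/\epsilon$. Then $\mathbb E_\pi J\le J_0/\epsilon$. By (3.1) and $\Lambda\le2\lambda$,
$$\mathbb E_Z\|\mathcal R_Zx\|_F\le(18\Lambda^2\rho^2/\epsilon)^{1/2}\le9\lambda\rho\,\epsilon^{-1/2}.$$
Choose
$$\theta=\frac{\epsilon^{5/2}}{216\rho},\qquad M=\Big\lceil\frac{72J_0}{\epsilon^3\theta}\Big\rceil=O(\epsilon^{-8}\rho\log n).$$
Each term in Lemma 3.3 is then at most $\epsilon^2\lambda^2/2$. Lemma 3.2, (2.4) and Jensen's inequality yield $\mathbb E_\pi L\ge\mathcal Tx^3-\epsilon\lambda$. So the rule is valid with constant 1, and one application takes $n^{O(M)}$ operations.

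Theorem 2.1, with $\epsilon/17$ in place of $\epsilon$, proves the assertion for (1.1). The tensor constructed in Lemma 2.1 satisfies the last hypothesis of Lemma 3.1, with $I$ the smallest block. Taking the smaller value of $\rho$ proves the remaining assertions. $\square$

## 4. Approximation scheme for (1.4)

For general $d$, we split each monomial into two parts that contain no heavy tuple. The following lemma describes the obstruction to doing so.

Let $\mathcal H$ be a family of subsets of $[d]$, each of size at least 2. For $S\subseteq[d]$, obtain $\operatorname{cl}(S)$ by repeatedly adding an element $j$ for which some $C\in\mathcal H$ contains $j$ and has all its other elements already present.

**Lemma 4.1.** *If every two-coloring of $[d]$ makes some member of $\mathcal H$ monochromatic, then there is a nonempty $S\subseteq[d]$ with $|\operatorname{cl}(S)|\ge2|S|+1$.*

*Proof.* A *move* changes the color of one element of a monochromatic member of $\mathcal H$. Consider the directed graph of moves on the two-colorings. Choose a strongly connected component $\mathcal K$ that no move leaves. Let $Y$ be the union of the members of $\mathcal H$ that are monochromatic in some coloring of $\mathcal K$. By assumption, $Y$ is nonempty.

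For a coloring in $\mathcal K$, let $Y_1,Y_2$ be the color classes within $Y$. A move shrinks neither $\operatorname{cl}(Y_1)$ nor $\operatorname{cl}(Y_2)$. Indeed, the element that leaves a class is recovered from the rest of its monochromatic set, which stays in that class and lies in $Y$. By strong connectivity, both closures are constant on $\mathcal K$. Every element of $Y$ takes both colors on $\mathcal K$, so both closures contain $Y$.

Fix a coloring in $\mathcal K$ and an element $j$ of a monochromatic member. The sets $Y_1\setminus\{j\}$ and $Y_2\setminus\{j\}$ still have closures containing $Y$, and their sizes add up to $|Y|-1$. Let $S$ be the smaller one. It is nonempty because $\operatorname{cl}(\emptyset)=\emptyset$. $\square$

**Theorem 4.1.** *Fix $d\ge3$, and put $k=\lceil d/2\rceil$ and $c_d=2/(k(k+1))$. For every nonnegative symmetric tensor of order $d$ and every $0<\epsilon\le1/2$, a $(1-\epsilon)$-approximation solution of (1.4) can be computed deterministically in*
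$$n^{O_d(\epsilon^{-6}n^{1-c_d}\log n)}$$
*operations.*

*Proof.* Put
$$Q=n^{c_d},\qquad\theta=\frac{\epsilon Q}n,\qquad M=\Big\lceil\frac{J_0}{\epsilon^2\theta}\Big\rceil=O_d(\epsilon^{-6}n^{1-c_d}\log n),\qquad K=\frac J{J_0}.$$
For $e=(e_1,\dots,e_d)\in[n]^d$ and $S\subseteq[d]$, let $e_S$ be the corresponding subtuple. At a prefix $Z$, let $\mathcal H_e$ consist of the minimal sets $C\subseteq[d]$ for which $e_C$ is heavy. Call $e$ *free* if $[d]$ has a partition into two sets $S,S'$ neither of which contains a member of $\mathcal H_e$. Otherwise, call $e$ *blocked*.

For each free $e$, choose such a partition, and add the weight $T_eu^e/2$ to each of $e_S$ and $e_{S'}$. Neither tuple is heavy, so this defines a test. Since
$$x^e\le\frac{u^e}2\Big(\frac{\pi^{e_S}}{\nu^{e_S}}+\frac{\pi^{e_{S'}}}{\nu^{e_{S'}}}\Big),$$
we have

$$\mathcal Tx^d\le L_Z+\sum_{e\ \mathrm{blocked}}T_ex^e.\tag{4.1}$$

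Suppose that $\mathbb E_\pi K\le1/\epsilon$. Call $e$ *wide* at $Z$ if $\pi(\Gamma_Z(e_C))>\theta$ for some nonempty proper subset $C$ of $[d]$. By (2.3), each fixed $e$ is wide with probability at most $2^d\epsilon$. Hence

$$\mathbb E_Z\sum_{e\ \mathrm{wide}}T_ex^e\le2^d\epsilon\lambda.\tag{4.2}$$

Now fix $Z$, and let $e$ be blocked and not wide. Apply Lemma 4.1 to $\mathcal H_e$, and put $s=|S|$. Then $2\le s+1\le k$. Let $j_1,\dots,j_{s+1}$ be the first positions added in forming $\operatorname{cl}(S)$. By Lemma 2.2, there are nonempty sets $C_t\subseteq S\cup\{j_1,\dots,j_{t-1}\}$ such that

$$e_{j_t}\in\Gamma_Z(e_{C_t}),\qquad\pi(\Gamma_Z(e_{C_t}))\le\theta,\qquad t=1,\dots,s+1.\tag{4.3}$$

Call $(S,(j_t),(C_t))$ a *pattern*. There are $O_d(1)$ patterns.

Fix a pattern and the subtuple $e_S$. Since $\pi_i\ge\epsilon/n$, a set of $\pi$-mass at most $\theta$ has at most $Q$ elements. Thus (4.3) leaves at most $Q^{t-1}$ possibilities for $(e_{j_1},\dots,e_{j_{t-1}})$. Consequently $e_{j_t}$ lies in a set $W_t$, determined by the pattern and $e_S$, with
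$$\pi(W_t)\le Q^{t-1}\theta.$$

Apply (2.1) with the coordinate vectors specified by $e_S$ in the positions $S$, the restriction of $x$ to $W_t$ in position $j_t$, and $x$ in all other positions. Then multiply by $x^{e_S}$ and sum over $e_S$, using $\sum_ix_i\le\sqrt n$. Since $\mathcal T$ is nonnegative, the sum of $T_ex^e$ over all $e$ satisfying (4.3) is at most
$$\lambda\,n^{s/2}\prod_{t=1}^{s+1}(Q^{t-1}\theta)^{1/2}=\lambda\Big(\frac{\epsilon^{s+1}Q^{(s+1)(s+2)/2}}n\Big)^{1/2}\le\epsilon\lambda.$$
The last step uses $2\le s+1\le k$ and $Q^{k(k+1)/2}=n$.

Summing over the patterns, and using (4.1) and (4.2), we obtain $\mathbb E_\pi L\ge\mathcal Tx^d-O_d(\epsilon)\lambda$. The rule is therefore valid with a constant depending only on $d$, and one application takes $n^{O_d(M)}$ operations. The result follows from Theorem 2.1 after $\epsilon$ is divided by a constant depending on $d$. $\square$
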